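# The Exact Stepsize Limit of Wirtinger Flow CMA on Whitened Data, and Capture by Maximal Interference Beyond It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wirtinger Flow CMA minimizes the constant modulus cost with a stepsize $\mu$ divided by the squared norm of the current demixer. Its known guarantee is local. We prove that, on any block of whitened data, it converges to a stationary point from every nonzero initial point if and only if $\mu\kappa_*<1$, where $\kappa_*$ is the largest sample kurtosis of a demixer output. For $K$ samples of a $d$-dimensional QAM mixture, with $d$ and $K/d$ large, $\kappa_*=(1+o(1))(2+d^2/K)$. For the noiseless whitened mean cost with $L$ sources, every $\mu\le1/2$ recovers a source from almost every initial point, and no larger stepsize does so for all $L$. For fixed $\mu\in(1/2,1)$ and large $L$, a set of initial points of positive measure is driven to the equal mixture of all sources, while the gain moves chaotically. Under the same cost, this happens at the stepsize with the best local rate whenever $L\ge6$. We also give stepsize bounds for unwhitened data. Finally, for noiseless QPSK with $K$ proportional to $L$ and a fixed stepsize, the known basin radius $L^{-1/2}$ in the combined channel-demixer space is optimal in order.**

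***Index Terms*—Constant modulus algorithm, Wirtinger Flow, stepsize, global convergence, Boole transformation.**

## I. INTRODUCTION

A grant-free receiver must separate colliding uplink packets with little or no training. Godard's constant modulus algorithm (CMA) [1] is a standard tool for this task. On a noiseless channel of full column rank, every local minimum of its mean cost recovers a source [2]. An implementation also needs a stepsize, and a blind receiver must choose it without knowing whether it starts near a solution.

Feres and Ding [3] approached this choice through the Wirtinger Flow (WF) method of phase retrieval [4]. Their algorithm, WF-CMA, divides the stepsize by the squared norm of the current demixer. Their single-source theorem takes $L$ sources and $K\ge CL$ samples, and analyzes the unnormalized update of the combined channel-demixer response. It allows $\mu\le2/235$ for QPSK and $\mu\le2/959$ for larger constellations, within a distance of order $L^{-1/2}$ from a solution. It leaves open how far the stepsize and this neighborhood can be enlarged.

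Earlier analyses do not settle these questions. The initialization conditions of [5] are local. The normalized CMA of [6] divides by the input energy and is a different iteration. Global stepsize bounds are known for kurtosis methods and shifted power methods [7]–[9]. Those are sufficient conditions for iterations that return to the unit sphere after every step. WF-CMA lets its gain evolve, and we will see that the gain determines the limit.

Another line of work studies gradient descent with large steps. It has found chaos in quadratic regression [10], exact critical stepsizes in scalar factorization [11], and transversally attracting invariant sets [12]. Stochastic gradients can even lead to local maxima [13]. For unnormalized descent on a coercive quartic, however, every fixed stepsize diverges from sufficiently large initial points.

In this paper we find the exact limit for convergence of WF-CMA from every initial point, for arbitrary whitened data in any dimension. The cost itself need not decrease below this limit, so the proof uses a different Lyapunov function. Above the limit, the gain along a critical direction can follow a generalized Boole transformation [14], [15]. We compute the transverse Lyapunov exponents in closed form and show that directions of maximal interference can become attracting. The principle that negative transverse exponents produce a basin of positive measure comes from Pesin theory and the study of riddled basins [16], [17]. Our map is singular and noninvertible, so we prove the version that we need.

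Section II gives the model, and Section III studies the gain. Section IV states the main results. Section V concludes, and the appendices contain the remaining proofs.

*Notations:* We regard $\mathbb C^d$ as a real space with $\langle a,b\rangle=\mathrm{Re}(a^{\mathsf H}b)$. Gradients and derivatives refer to this structure. We write $u^\perp=\{h:u^{\mathsf H}h=0\}$, and $e_\ell$ is a coordinate vector. For $\alpha<0$, $\sqrt\alpha=i\sqrt{|\alpha|}$. Constants $C$ may change from line to line.

## II. SYSTEM MODEL

### A. Blind Signal Recovery

The receiver observes
$$x_k=Hs_k+n_k\in\mathbb C^M,\qquad k=1,\dots,K,\tag{1}$$
where $H\in\mathbb C^{M\times L}$ has full column rank. The symbols are i.i.d. and uniform on a square QAM constellation of unit power. Put $m_4=\mathbb E|s|^4$ and $\gamma=2-m_4\in(3/5,1]$. The noise is independent $\mathcal{CN}(0,\sigma^2I)$ with $\sigma\ge0$.

Let $\hat{\mathbb E}$ denote the average over the block, and let $\Sigma=\hat{\mathbb E}\,xx^{\mathsf H}$. Define
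$$S(w)=\hat{\mathbb E}|x^{\mathsf H}w|^2,\qquad Q(w)=\hat{\mathbb E}|x^{\mathsf H}w|^4,\qquad T(w)=\hat{\mathbb E}\,|x^{\mathsf H}w|^2xx^{\mathsf H}w .$$
Then $\nabla Q=4T$. Hölder's inequality gives
$$|\langle T(w),h\rangle|\le Q(w)^{3/4}Q(h)^{1/4},\qquad 0\le\langle DT(w)h,h\rangle\le3\sqrt{Q(w)Q(h)}.\tag{2}$$

Up to a positive factor and an additive constant, the constant modulus cost $\hat{\mathbb E}(|x^{\mathsf H}w|^2-R_2)^2$ is
$$F(w)=\tfrac14Q(w)-\tfrac12R_2S(w).$$
For QAM we take $R_2=m_4$. Theorems 1, 2 and 4 do not use (1). They hold for any $R_2>0$ and any law of $x$ with finite fourth moments. In particular, they cover the *mean cost*, in which $\hat{\mathbb E}$ is the true expectation.

### B. WF-CMA and the Peak Kurtosis

The single-source algorithm of [3] is $w^{t+1}=\Phi(w^t)$, where $\mu>0$ and
$$\Phi(w)=w-\frac{\mu}{\|w\|^2}\nabla F(w),\qquad\nabla F(w)=T(w)-R_2\Sigma w.\tag{3}$$
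We call the data *whitened* if they have been mapped linearly onto $\mathbb C^d$, with $d=\operatorname{rank}\Sigma$, so that $\Sigma=I$. The *peak kurtosis*
$$\kappa_*=\max_{S(w)>0}\frac{Q(w)}{S(w)^2}\ge1$$
is unchanged by whitening.

For the noiseless whitened mean cost the channel is unitary, so we may take $x=s$. The demixer is then the combined response $q\in\mathbb C^L$, and
$$Q(q)=2\|q\|^4-\gamma\sum_\ell|q_\ell|^4,\qquad T(q)_\ell=(2\|q\|^2-\gamma|q_\ell|^2)q_\ell.\tag{4}$$
Here $\kappa_*=2-\gamma/L$. The total interference to signal ratio is $\mathrm{TISR}=\|q\|^2/\max_\ell|q_\ell|^2-1$, and it lies in $[0,L-1]$.

## III. CMA MEETS THE BOOLE TRANSFORMATION

Let the data be whitened, and let $u$ be a critical point of $Q$ on the unit sphere. Thus $T(u)=\kappa u$ with $\kappa=Q(u)$. For real $r\ne0$ we have $\Phi(ru)=r^+u$, where
$$r^+=(1-\nu)r+\frac{\mu R_2}{r},\qquad\nu=\mu\kappa.\tag{5}$$
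The fixed points $\pm\sqrt{R_2/\kappa}$ have multiplier $1-2\nu$, so they lose stability at $\nu=1$.

For $1<\nu<2$, put $a=\nu-1$, $b=2-\nu$ and $r=\sqrt{\mu R_2/b}\,X$. Then (5) becomes
$$X^+=b/X-aX,\qquad a+b=1.\tag{6}$$
Up to sign, this is the generalized Boole transformation, which is known to preserve the Cauchy law [14], [15]. We record the properties that we need.

**Lemma 1** (Gain dynamics). *In the coordinate $X=\tan\theta$, (6) is a smooth map $B$ of $\mathbb T=\mathbb R/\pi\mathbb Z$ with $|B'|\ge1/\max(a,b)>1$. The uniform probability measure is invariant and ergodic. For every real $\alpha$,*
$$\frac1\pi\int_0^\pi\log|\alpha+b\cot^2\theta|\,d\theta=2\log|\sqrt\alpha+\sqrt b|.\tag{7}$$

*Proof.* Differentiation gives $|B'|=(aX^2+b)/(a^2X^2+b^2)$. The two preimages of a point satisfy $X_1X_2=-b/a$, so their values of $1/|B'|$ sum to one. This proves invariance. An absolutely continuous invariant probability measure of a $C^2$ expanding circle map is ergodic [18].

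For a standard Cauchy variable $Y$, Poisson's formula gives $\mathbb E\log|Y\pm z|=\log|z+i|$ when $\operatorname{Im}z\ge0$. Apply it to $\alpha+bY^2=b(Y-z)(Y+z)$ with $z=i\sqrt{\alpha/b}$. ∎

## IV. THEORETICAL CONVERGENCE ANALYSIS

### A. The Exact Limit for Whitened Data

**Theorem 1.** *Let the data be whitened.*

*(a) If $\mu\kappa_*<1$, then from every $w^0\ne0$ the iterates are well defined and converge to a nonzero stationary point of $F$. For almost every $w^0$, the Hessian at the limit is positive semidefinite.*

*(b) If $\mu\kappa_*\ge1$ and $u$ maximizes $Q$ on the unit sphere, then the iteration from $ru$ fails to converge for all but countably many real $r$.*

This is a statement about the iteration. It does not assert that all local minima of a sample cost recover a source.

The proof of (a), given in Appendix B, has three steps.

1) **Bounding curvature along great circles.** Lemma 2 combines the convexity of $Q$ with the fact that it has degree four.
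2) **Constructing a Lyapunov function.** Lemma 3 gives a function that decreases even when the gain overshoots.
3) **Identifying the limit.** The cost is eventually decreasing, which forces convergence to a single point. Strict saddles attract only a null set.

**Lemma 2** (Curvature). *Let the data be whitened and $\mu\kappa_*\le1$. For unit vectors $u,v$ with $\langle u,v\rangle=0$, the function $n(\theta)=\mu Q(u\cos\theta+v\sin\theta)$ satisfies $n''+n\le5$.*

**Lemma 3** (Lyapunov function). *Let the data be whitened and $\mu\kappa_*<1$. Define*
$$V(w)=\max\left\{\frac{Q(w)}{\|w\|^3},\ \frac{R_2}{\|w\|}\right\}.$$
*For every $w\neq0$ we have $\Phi(w)\ne0$, and $V(\Phi(w))<V(w)$ unless $\nabla F(w)=0$.*

### B. Capture Beyond the Limit

Theorem 1(b) exhibits failure only on a line. We now show that the line can attract a set of positive measure.

Let $u$ and $\nu\in(1,2)$ be as in Section III. An initial point is *captured by $u$* if its iterates never vanish and:

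- the angle between $w^t$ and the complex line through $u$ tends to zero exponentially;
- the empirical distribution of the norms $\|w^t\|$ converges to that of $\sqrt{\mu R_2/(2-\nu)}\,|Y|$, with $Y$ standard Cauchy.

In particular, a captured orbit is unbounded.

**Theorem 2.** *Let the data be whitened. Let $u$ be a unit vector with $T(u)=\kappa u$ and $\nu=\mu\kappa\in(1,2)$. Let $\lambda_j$ be the eigenvalues of $DT(u)$ on $u^\perp$, and suppose that*
$$\chi_j=2\log\left|\sqrt{1-\mu\lambda_j}+\sqrt{2-\nu}\right|<0\quad\text{for all }j.\tag{8}$$
*Then $u$ captures a set of positive Lebesgue measure. If the real gain $r$ has any fixed probability density, the probability that $r(u+h)/\|u+h\|$ is captured tends to one as $h\to0$ in $u^\perp$.*

*If $T$ preserves $\mathbb R^d$ and $u$ is real, the same statements hold within $\mathbb R^d$, using only the eigenvalues on $u^\perp\cap\mathbb R^d$.*

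When $\mu\lambda_j\ge1$, the exponent simplifies to
$$e^{\chi_j}=1+\mu(\lambda_j-\kappa).\tag{9}$$
At the stationary point on the same line, the transverse multiplier is $1-\mu(\lambda_j-\kappa)$. Thus the chaotic gain exactly reverses the sign of the step, and the direction behaves on average as under gradient *ascent*. Condition (8) holds whenever $1/\mu\le\lambda_j<\kappa$ for all $j$.

Theorem 2 follows from Lemma 1 and the next lemma. Both the theorem and the lemma are proved in Appendix C.

**Lemma 4** (Stable set). *Let $B$ be as in Lemma 1, and let $\Delta(\theta)$ be the distance to a finite nonempty subset of $\mathbb T$. Let $\Psi$ be a $C^2$ map from $\{(\theta,h):\|h\|<c_0\Delta(\theta)\}$ to $\mathbb T\times\mathbb R^n$. Suppose that $\|D^2\Psi\|\le C_0\Delta^{-N}$ for some $N\ge1$, and that*
$$\Psi(\theta,0)=(B(\theta),0),\qquad D\Psi(\theta,0)=\operatorname{diag}\big(B'(\theta),\tau_1(\theta),\dots,\tau_n(\theta)\big).$$
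*Assume that each $\log|\tau_j|$ is integrable with negative mean. Consider the set of $\theta_0$ for which the orbit of $(\theta_0,h_0)$ is defined forever, $h_t\to0$ exponentially, and $\theta_t$ is equidistributed. Its uniform measure tends to one as $h_0\to0$.*

**Corollary 1.** *Consider the noiseless whitened mean cost with $L\ge2$.*

*(a) If $\mu<1/(2-\gamma/L)$, and in particular if $\mu\le1/2$, almost every orbit converges to an ideal solution $e^{i\phi}e_\ell$.*

*(b) If $1/(2-3\gamma/L)\le\mu<2/(2-\gamma/L)$, a set of initial points of positive measure has unbounded orbits with $\mathrm{TISR}\to L-1$.*

*(c) Each circle of ideal solutions is locally attracting for $\mu<1/m_4$. The local linear rate is best at $\mu=2/(2+m_4)$, which lies in the range of (b) for every $L\ge6$.*

*Proof.* At a nonzero stationary point, (4) shows that all nonzero entries have a common modulus $\alpha$, with $\gamma\alpha^2=2\|q\|^2-R_2$. Suppose two entries are nonzero. After aligning their phases, their difference direction has Hessian eigenvalue $-2\gamma\alpha^2$. If only one entry is nonzero, then $\alpha=1$. Theorem 1 gives (a).

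The map preserves $\mathbb R^L$ and commutes with separate phase rotations of the coordinates. At $u=(1,\dots,1)/\sqrt L$ we have $\kappa=2-\gamma/L$, and every real transverse eigenvalue is $2-3\gamma/L$. By (9), $e^{\chi_j}=1-2\mu\gamma/L<1$. Apply the real version of Theorem 2 and then attach arbitrary phases. This proves (b).

At $e_\ell$, the multipliers of the real map are $1-2\mu m_4$ and $1-\mu\gamma$. Their largest modulus is below one for $\mu<1/m_4$, and is smallest at $\mu=2/(2m_4+\gamma)=1/(2-\gamma/2)$. This proves (c). ∎

For example, take six QPSK sources and $\mu=2/3$. Near a solution, the error shrinks asymptotically by a factor of three per iteration. Yet the equal mixture of all six sources attracts a set of positive measure, with transverse factor $7/9$.

Every fixed $\mu\in(1/2,1]$ falls under (b) for large $L$. Every fixed $\mu>1$ diverges on an open set for large $L$, by Theorem 4(b) below. Hence $1/2$ is exactly the largest stepsize that gives almost sure recovery under this cost for all $L$.

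### C. Finite Blocks of QAM Data

**Theorem 3.** *In model (1), let $d=L$ if $\sigma=0$ and $d=M$ if $\sigma>0$. Let $d\to\infty$ and $K/d\to\infty$. The channel, constellation and noise level may vary with $d$.*

*(a) In probability, $\kappa_*/(2+d^2/K)\to1$. Thus the exact limit of Theorem 1 is*
$$\frac1{\kappa_*}=(1+o(1))\,\frac{K}{2K+d^2}.\tag{10}$$

*(b) Suppose also that $\sigma>0$ and $K/d^2\to\infty$, and fix $\mu\in(1/2,1)$. With probability tending to one, a maximizer of the sample kurtosis captures a set of positive measure for WF-CMA on the whitened block. Every source has a vanishing share of the power in the output of this maximizer.*

*Proof.* See Appendix D. ∎

With $K$ proportional to $L$, the local theorem of [3] uses a stepsize independent of $L$. By (10), such a stepsize can converge from every initial point on whitened noiseless data only if $K$ is at least of order $L^2$.

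The term $d^2/K$ comes from a demixer aligned with one sample. These spikes are familiar in independent component analysis [19], and the order of the corresponding $2\to4$ matrix norm is known [20]. We need the leading constant here.

### D. Unwhitened Data and the Basin Radius

Let $\Lambda=\max_{\|u\|=1}Q(u)$. Then $\|\Sigma\|^2\le\Lambda\le\kappa_*\|\Sigma\|^2$, and $\Lambda=\kappa_*$ for whitened data.

**Theorem 4.** *Let $\Sigma\neq0$ be arbitrary, possibly singular.*

*(a) If $\mu\kappa_*\|\Sigma\|^2\le1/2$, WF-CMA converges to a stationary point from every $w^0\ne0$.*

*(b) If $\mu\Lambda>2$, then $\|w^t\|\to\infty$ geometrically on a nonempty open set of initial points.*

Part (a) covers the single-source algorithm of [3] as written, including its spectral initialization. By Theorem 1(b), its constant $1/2$ cannot be raised to $1$. The two stepsize bounds differ by a factor of at most $4\kappa_*$, whatever the condition number of the channel.

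Our last result locates divergent points close to a solution, in the combined response space used in [3].

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $x_k=s_k$ be QPSK vectors with $\|\Sigma\|\le2$. Let $\mu\le1$ and $\mu L^2\ge CK$. Within distance $C\sqrt{K/\mu}/L$ of each $e_\ell$, there is a nonempty open set from which both (3) and the unnormalized update $q\mapsto q-\mu\nabla F(q)$ diverge.*

Both theorems are proved in Appendix E. The condition $\|\Sigma\|\le2$ holds with high probability when $K$ is a large multiple of $L$ [21]. In that regime, with $\mu$ fixed, the radius of order $L^{-1/2}$ in [3, Theorem 1] can be enlarged by at most a constant factor for QPSK.

## V. CONCLUSION

On whitened data, WF-CMA converges from every nonzero initial point exactly when its stepsize is below the reciprocal of the peak kurtosis. Local analysis does not detect this limit. For the noiseless whitened mean cost with at least six sources, the locally optimal stepsize already sends a set of positive measure to maximal interference.

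Three questions remain. We have not estimated the probability of capture from a uniformly random direction as $L$ grows. For $1\le\mu\kappa_*\le2$, we prove failure on a set of positive measure only under (8), so the limit for *almost every* initial point is in general known only within a factor of two. Finally, we do not know whether Theorem 4(a) holds with every constant below one.

## APPENDIX A: TECHNICAL LEMMAS

**Lemma 5** ([22, Theorem 3.2]). *Let $F$ be real analytic and let $(w^t)$ be bounded. Suppose that, for some $c>0$ and all large $t$,*
$$F(w^t)-F(w^{t+1})\ge c\,\|\nabla F(w^t)\|\,\|w^{t+1}-w^t\|,\tag{11}$$
*and that $F(w^{t+1})=F(w^t)$ implies $w^{t+1}=w^t$. Then $(w^t)$ converges.*

For gradient steps, the second hypothesis follows from (11).

**Lemma 6** (Overshoot). *Put $N(h)=Q(h)^{1/4}/\|h\|$. Suppose that $\nu=\eta N(h)^4\|h\|^2\ge2$, and let $\tilde h=h-\eta T(h)$. Then $\|\tilde h\|\ge(\nu-1)\|h\|$. For $\|e\|<\|\tilde h\|$,*
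$$N(\tilde h+e)\ge N(h)-2\Lambda^{1/4}\|e\|/\|\tilde h\|.$$

*Proof.* By homogeneity, take $\|h\|=1$. Write $\eta T(h)=\nu h+G$ with $\langle G,h\rangle=0$, and put $g=\|G\|$. Then
$$\|\tilde h\|^2=(\nu-1)^2+g^2,\qquad-\langle\eta T(h),\tilde h\rangle=\nu(\nu-1)+g^2 .$$
By (2) and $\nu\ge2$,
$$Q(\tilde h)^{1/4}\ge N(h)(\nu-1+g^2/\nu)\ge N(h)\|\tilde h\|.$$
The seminorm $Q^{1/4}$ is $\Lambda^{1/4}$-Lipschitz. The unit vectors along $\tilde h$ and $\tilde h+e$ differ by at most $2\|e\|/\|\tilde h\|$, which finishes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Proof of Lemma 2.* We have $0\le n\le1$, and $n$ is a combination of $1$, $e^{\pm2i\theta}$ and $e^{\pm4i\theta}$. Put $m(\theta)=n(\theta+\pi/2)$. Checking these frequencies gives the Riesz-type interpolation identity
$$n''(\theta)=4n(\theta+\pi/4)+4n(\theta-\pi/4)-6n(\theta)-2m(\theta).$$
Hence $n''+n\le8-5n-2m$. Direct differentiation and (2) give $n''+n\le12\sqrt{nm}-3n$. Average these bounds with weights $5/8$ and $3/8$:
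$$n''+n\le5-\tfrac14\big(17n-18\sqrt{nm}+5m\big)\le5,$$
since $18^2<4\cdot17\cdot5$. ∎

*Proof of Lemma 3.* Write $w=ru$ with $r=\|w\|$. Write $\mu T(u)=\nu u-gv$, where $g\ge0$, $\|v\|=1$ and $\langle u,v\rangle=0$. Thus $0<\nu=\mu Q(u)<1$. Define
$$\beta=\frac{\mu R_2}{r^2},\qquad p=1-\nu+\beta>0,\qquad\rho=\sqrt{p^2+g^2},\qquad\omega=\max(\nu,\beta).$$
Then $\Phi(w)=r(pu+gv)\ne0$. With $\varphi=\arctan(g/p)$ and $n$ as in Lemma 2,
$$\mu V(w)=r\omega,\qquad\mu V(\Phi(w))=r\max\{\rho\,n(\varphi),\ \beta/\rho\}.$$
The point $w$ is stationary exactly when $\beta=\nu$ and $g=0$. Assume that it is not.

The identities $p-1=\beta-\nu$ and $\nu p-\beta=(1-\nu)(\nu-\beta)$ show that
$$\nu p\le\omega,\qquad\beta/p\le\omega.\tag{12}$$
Both inequalities are strict unless $\beta=\nu$. Since $\rho>p$ when $g>0$, we obtain $\beta/\rho<\omega$.

It remains to prove $\rho\,n(\varphi)<\omega$. We have $n(0)=\nu$ and $n'(0)=-4g$. Variation of constants gives
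$$n(\varphi)=\nu\cos\varphi-4g\sin\varphi+\int_0^\varphi\sin(\varphi-\theta)\,(n''+n)(\theta)\,d\theta .$$
Put $\delta=\rho-p$, so that $g^2=\delta(2p+\delta)$. Lemma 2 yields
$$\rho\,n(\varphi)\le\nu p-4g^2+5\delta=\nu p+\delta(5-8p-4\delta).\tag{13}$$
Note that $\nu>1-p$. There are three cases.

- If $p\ge5/8$, the right side of (13) is at most $\nu p-4\delta^2$. This is less than $\omega$ by (12).
- If $1/4\le p<5/8$, then $\delta(5-8p-4\delta)\le(5-8p)^2/16\le(1-p)^2<\nu(1-p)$. Thus $\rho\,n(\varphi)<\nu$.
- If $p<1/4$, then $\nu>3/4$. By (2), $\nu^2+g^2=\|\mu T(u)\|^2\le1$. Hence $\rho^2<1/16+7/16<\nu^2$, and $\rho\,n(\varphi)\le\rho<\nu$. ∎

*Convergence.* Since $V(w)\ge\max(\|w\|,R_2/\|w\|)$, the orbit stays in a compact annulus. Every limit point $\bar w$ satisfies $V(\Phi(\bar w))=V(\bar w)$, so it is stationary.

At a stationary point $\bar w=ru$,
$$\mu\nabla^2F(\bar w)/r^2=\mu DT(u)-\nu I .$$
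This symmetric operator has eigenvalue $2\nu$ on $u$. On a unit vector $v$ with $\langle u,v\rangle=0$, its quadratic form is $n''(0)/4\le5/4$. Its largest eigenvalue is therefore at most $\max(2\mu\kappa_*,5/4)<2$.

The orbit approaches a compact set of stationary points, and its steps tend to zero. Taylor's formula and uniform continuity now give (11) for large $t$. Lemma 5 proves convergence.

*Strict saddles.* We use the standard argument of [23], in a form that does not require an invertible map. Let $\nabla^2F(\bar w)$ have a negative eigenvalue. The symmetric operator $D\Phi(\bar w)$ has all eigenvalues above $-1$, and some above $1$. Let $P$ project onto the latter eigenspaces, and let $1+3\eta$ be the smallest such eigenvalue.

Choose a closed ball around $\bar w$ on which $\|D\Phi-D\Phi(\bar w)\|\le\eta/\sqrt2$. Suppose that two points of the ball have a difference $z$ with $\|Pz\|\ge\|(I-P)z\|$. Their images have a difference $z^+$ with
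$$\|Pz^+\|\ge(1+2\eta)\|Pz\|,\qquad\|(I-P)z^+\|\le(1+\eta)\|Pz\|.$$
If $z\ne0$, the two orbits cannot both remain in the ball. The closed set of points whose orbits remain there thus meets each translate of the range of $P$ at most once. It is null by Fubini's theorem.

The map $\Phi$ is real analytic on the connected set $\mathbb C^d\setminus\{0\}$. Near zero it is the inversion $\mu R_2w/\|w\|^2$ plus a map with bounded derivative. Its Jacobian determinant is therefore not identically zero, and preimages of null sets are null. The interiors of countably many of the above balls cover all nonzero strict saddles. This proves (a).

*Part (b).* Use (5) with $\nu\ge1$. Each point has at most two preimages, so only countably many orbits hit zero or a fixed point. No orbit converges to zero, because small gains are mapped to large ones. If $\nu=1$, all remaining orbits have period two. If $\nu>1$, the fixed points are repelling, so an orbit converges to one only by hitting it. ∎

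## APPENDIX C: PROOFS OF LEMMA 4 AND THEOREM 2

*Proof of Lemma 4.* Choose $\chi>0$ so that the mean of each $\log|\tau_j|$ is below $-3\chi$. Put $\varepsilon=\chi/(2N+2)$. For $\xi\in\mathbb T$, write
$$\xi_t=B^t(\xi),\qquad b_t=B'(\xi_t),\qquad A_t=\operatorname{diag}(\tau_j(\xi_t)).$$
For almost every $\xi$, the sequence $\xi_t$ is equidistributed and there is a constant $D$ such that
$$\Delta(\xi_t)\ge D^{-1}e^{-\varepsilon t},\qquad\|A_{t-1}\cdots A_j\|\le De^{-2\chi(t-j)+\varepsilon j}\quad(0\le j\le t).\tag{14}$$
The first bound follows from invariance and the Borel–Cantelli lemma. The second follows by applying Birkhoff's theorem to each $\log|\tau_i|$ and subtracting the sums at times $t$ and $j$.

Let $\Omega_D$ be the set of such $\xi$ for a given $D$. Its measure tends to one as $D\to\infty$. Fix $D$. The constants below may depend on $D$, but not on $\xi\in\Omega_D$.

In local coordinates $y=(\eta,h)$, with the maximum of the two norms, write
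$$\Psi(\xi_t+\eta,h)=(\xi_{t+1}+b_t\eta,\ A_th)+E_t(y).$$
We have $E_t(0)=0$. For small $\varrho$, the map $E_t$ is defined on $\|y\|\le\varrho e^{-\chi t}$, and its Lipschitz constant there is at most
$$C\varrho\,e^{-(\chi-N\varepsilon)t}.\tag{15}$$

*Step 1: shadowing.* Give sequences $(y_t)$ the norm $\sup_te^{\chi t}\|y_t\|$. On the ball of radius $\varrho=2D\|h_0\|$, define an operator by
$$\hat\eta_t=-\sum_{j\ge t}\frac{E_j^\theta(y_j)}{b_t\cdots b_j},\qquad\hat h_t=A_{t-1}\cdots A_0h_0+\sum_{j<t}A_{t-1}\cdots A_{j+1}E_j^h(y_j).$$
By (14), (15) and $|b_j|>1$, its Lipschitz constant is $O(\varrho)$. Indeed, the second sum contributes at most
$$C\varrho\sum_{j<t}e^{-\chi(t-j)}e^{-(\chi-(N+1)\varepsilon)j}=O(\varrho).$$
The image of zero has norm at most $\varrho/2$. For small $h_0$, the operator is thus a contraction of the ball into itself.

Its fixed point is an orbit $(\theta_t,h_t)$ of $\Psi$ that stays within $\varrho e^{-\chi t}$ of $(\xi_t,0)$. This orbit has the required properties. Denote its initial angle by $\Theta(\xi)$.

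*Step 2: measure of the image.* Take distinct $\xi,\xi'\in\Omega_D$, with shadowing orbits $(\theta_t,h_t)$ and $(\theta'_t,h'_t)$. Put $\delta=\sqrt\varrho$. Let $t_*$ be the first time at which $|\xi_t'-\xi_t|\ge\delta e^{-\chi t}$. It is finite because $B$ is expanding. Write $\alpha_t=\theta_t'-\theta_t$ and $z_t=h_t'-h_t$, so that $z_0=0$. Step 1 gives
$$|\alpha_{t_*}|\ge(1-2\delta)\,|\xi'_{t_*}-\xi_{t_*}|.\tag{16}$$

For $t<t_*$, both shadowing orbits and $(\xi_t',0)$ lie within $2\delta e^{-\chi t}$ of $(\xi_t,0)$. With $\ell_t=C\delta e^{-(\chi-N\varepsilon)t}$, we therefore have
$$|\alpha_{t+1}-b_t\alpha_t|\le\ell_t\max(|\alpha_t|,\|z_t\|),\qquad\|z_{t+1}\|\le\sum_{j\le t}De^{\varepsilon(j+1)}\ell_j\max(|\alpha_j|,\|z_j\|).$$
The coefficients in the last sum add up to $O(\delta)$. For small $\delta$, induction shows that $|\alpha_t|$ is nondecreasing and $\|z_t\|\le|\alpha_t|$ up to time $t_*$. Consequently,
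$$|\alpha_{t_*}|\le|\alpha_0|\prod_{t<t_*}(|b_t|+\ell_t),\qquad|\xi'_{t_*}-\xi_{t_*}|\ge|\xi'-\xi|\prod_{t<t_*}(|b_t|-\ell_t).$$
Together with (16), this yields
$$|\xi'-\xi|\le(1+O(\delta))\,|\Theta(\xi')-\Theta(\xi)|.$$

Thus $\Theta$ has a $(1+O(\delta))$-Lipschitz inverse, and its image has outer measure at least $(1-O(\delta))|\Omega_D|$. The set in the lemma is Borel and contains this image. Let $h_0\to0$ and then $D\to\infty$. ∎

*Proof of Theorem 2.* Both $u$ and $iu$ are eigenvectors of $DT(u)$, so $u^\perp$ is invariant. For $h\in u^\perp$, put
$$\hat u=\frac{u+h}{\|u+h\|},\qquad G=\mu\big(T(\hat u)-Q(\hat u)\hat u\big),\qquad p=1-\mu Q(\hat u)+\frac{\mu R_2}{r^2}.$$
Then $\hat u^{\mathsf H}G=0$ and $\Phi(r\hat u)=rp(\hat u-G/p)$. Since $\Phi$ commutes with a common phase rotation, we may represent it, modulo that phase, by
$$r^+=rp\sqrt{1+\|G\|^2/p^2},\qquad h^+=\frac{\hat u-G/p}{u^{\mathsf H}(\hat u-G/p)}-u.\tag{17}$$

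Set $r=\sqrt{\mu R_2/(2-\nu)}\tan\theta$. Let $\Delta$ be the distance to the four angles at which $r$ equals $0$, $\infty$ or $\pm\sqrt{\mu R_2/(\nu-1)}$. At $h=0$, the zeros of $p$ are simple and occur at the last two angles. Also,
$$\mu Q(\hat u)=\nu+O(\|h\|^2),\qquad G=(\mu DT(u)-\nu I)h+O(\|h\|^2).$$
For small $c_0$ and $\|h\|<c_0\Delta$, it follows that $|p|\ge\Delta/C$, that $\|G/p\|\le1/4$, and that the denominator in $h^+$ has modulus at least $1/2$. The quantities $r$, $1/r$ and $1/p$ are all $O(1/\Delta)$. By the chain rule, the second derivatives of (17), in the coordinates $(\theta,h)$, are bounded by a power of $1/\Delta$.

At $h=0$ the map is $B$. In an eigenbasis of $DT(u)$ its derivative is diagonal, with transverse entries
$$\tau_j(\theta)=\frac{1-\mu\lambda_j+(2-\nu)\cot^2\theta}{1-\nu+(2-\nu)\cot^2\theta}.$$
By (7), the mean logarithm of the modulus of the numerator is $\chi_j$. For the denominator it is $\log((\nu-1)+(2-\nu))=0$.

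Lemma 4 now applies. Equidistribution of $\theta_t$ gives the stated law of $\|w^t\|$. Absolute continuity gives the assertion for any density of $r$. Integrating over $h$ and the common phase gives positive Lebesgue measure. The real case is identical. ∎

## APPENDIX D: PROOF OF THEOREM 3

The peak kurtosis is invariant under invertible linear maps. We may therefore whiten by the true covariance and write $x_k=A\zeta_k$ with $AA^{\mathsf H}=I_d$. Here $\zeta_k$ stacks the symbols and, if present, the normalized noise. Its real and imaginary coordinates are independent and uniformly subgaussian. Let $a_1,\dots,a_L$ be the columns of $A$ that belong to the sources. For unit $u$,
$$\bar Q(u):=\mathbb E|x^{\mathsf H}u|^4=2-\gamma\sum_\ell|a_\ell^{\mathsf H}u|^4 .$$
Below, $o(1)$ terms tend to zero in probability, uniformly over unit $u$.

We use the following standard bounds [21, Theorems 4.6.1 and 6.3.2].

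- $\|\Sigma-I\|=o(1)$, so $\kappa_*=(1+o(1))\max_{\|u\|=1}Q(u)$.
- A matrix of $m$ specified samples has norm at most $C(\sqrt m+\sqrt d+t)$, except with probability $2e^{-t^2}$.
- For $0<\eta<1$, $|\|x_k\|^2-d|\le\eta d$, except with probability $2e^{-c\eta^2d}$.

*Upper bound.* Let $y_1\ge\dots\ge y_K$ be the sorted values of $|x_k^{\mathsf H}u|$. Take $t^2=d+2m\log(eK/m)$ in the matrix bound, and sum over all subsets of samples. With probability $1-O(e^{-d})$, simultaneously for all $u$ and $j$,
$$y_j^2\le C\big(d/j+\log(eK/j)\big).\tag{18}$$

Fix an integer $m$ and $\delta\in(0,1)$. We split the sorted samples into three groups.

First, $\sum_{j\le m}y_j^4\le(1+o(1))d^2+o(K)$. If $K>d^3$, this follows from (18). If $K\le d^3$, a union bound gives $\|x_k\|^2=(1+o(1))d$ for all $k$. Conditional subgaussian tails give $|x_k^{\mathsf H}x_l|=o(d)$ for all $k\ne l$. Gershgorin's theorem then yields $\sum_{j\le m}y_j^2\le(1+o(1))d$, which suffices.

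Second, (18) gives
$$\frac1K\sum_{m<j<\delta K}y_j^4\le\frac{Cd^2}{mK}+C\delta\log^2(e/\delta).$$

Third, for a sufficiently large constant $\tau=\tau(\delta)$, (18) eventually gives $y_j\le\tau$ for all $j\ge\delta K$. The function $\psi(y)=\min(|y|,\tau)^4$ is bounded and Lipschitz. Hence $u\mapsto\hat{\mathbb E}\psi(x^{\mathsf H}u)$ has Lipschitz constant at most $4\tau^3\|\Sigma\|^{1/2}$. Apply Hoeffding's inequality on a net of arbitrarily small fixed mesh and size $e^{O(d)}$. Since $K/d\to\infty$,
$$\hat{\mathbb E}\psi(x^{\mathsf H}u)=\mathbb E\psi(x^{\mathsf H}u)+o(1).$$

Combine the three groups, and let $m,\tau\to\infty$ and $\delta\to0$. For a lower bound, use $Q\ge\hat{\mathbb E}\psi$ and the uniform subgaussian tails. We obtain
$$\bar Q(u)-o(1)\le Q(u)\le\bar Q(u)+(1+o(1))\frac{d^2}K+o(1).\tag{19}$$
Since $\bar Q\le2$, this is the upper bound in (a).

*Lower bound.* Take $u=x_1/\|x_1\|$. Conditioning on $x_1$ and applying Chebyshev's inequality gives
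$$Q(u)=(1+o(1))d^2/K+\bar Q(u)+o(1).$$
Moreover, $\mathbb E\sum_\ell|a_\ell^{\mathsf H}x_1|^4\le2\sum_\ell\|a_\ell\|^4\le2d$, while $\|x_1\|^4=(1+o(1))d^2$. Hence $\bar Q(u)=2-o(1)$, which proves (a).

*Part (b).* Now (19) gives $Q-\bar Q=o(1)$ on the sphere. This remains true after whitening by $\Sigma^{-1/2}=I+o(1)$. Any other whitening differs by a unitary map. Polarization of quartic forms gives $\|DT(u)-D\bar T(u)\|=o(1)$, where $\bar T=\nabla\bar Q/4$ and $\bar Q$ is extended homogeneously.

Let $u$ maximize $Q$ on the sphere. Since $\kappa_*\to2$, we have $\max_\ell|a_\ell^{\mathsf H}u|=o(1)$. This proves the claim about power. For unit $h\in u^\perp$,
$$\langle D\bar T(u)h,h\rangle\ge2-3\gamma\sum_\ell|a_\ell^{\mathsf H}u|^2|a_\ell^{\mathsf H}h|^2=2-o(1).$$
Thus $1<\mu\kappa_*<2$ and $\mu\lambda_j\ge1$ for all $j$, with probability tending to one. Maximality gives $\lambda_j\le\kappa_*$. By (9) and Theorem 2, it remains to show that this inequality is almost surely strict.

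Since $\sigma>0$, the matrix $X=[x_1,\dots,x_K]$ has a density before sample whitening. The sample kurtosis is $K\phi(X^{\mathsf H}w)$, where $\phi(y)=\|y\|_4^4/\|y\|_2^4$. We show that it is almost surely a Morse function on projective space when $K\ge2d+2$. We use parametric transversality: if a smooth family is transverse to a submanifold, so is almost every member [24].

The gradient of $\phi$ vanishes only when the nonzero entries of $y$ have equal moduli. These vectors form a finite union $\mathcal Y$ of manifolds of real dimension at most $K+1$. The map $(X,w)\mapsto X^{\mathsf H}w$ is a submersion for $w\ne0$. Since $2d+K+1<2K$, almost every $X$ has full rank and has $X^{\mathsf H}w\notin\mathcal Y$ for all $w\ne0$. These matrices form an open set.

On this set, vary $X$ in a direction $vz^{\mathsf H}$ with $v\in w^\perp$. The vector $X^{\mathsf H}w$ is unchanged, while the gradient $X\nabla\phi$ changes by $v(z^{\mathsf H}\nabla\phi)$. These changes cover $w^\perp$. Transversality therefore makes every critical point nondegenerate for almost every $X$. Nondegeneracy is preserved by whitening, so $\lambda_j<\kappa_*$. ∎

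## APPENDIX E: PROOFS OF THEOREMS 4 AND 5

*Theorem 4(a).* Divide $w$ by $\sqrt{\mu R_2\|\Sigma\|}$. Replace $Q,T$ by $\mu Q,\mu T$, and replace $\Sigma,S$ by their quotients by $\|\Sigma\|$. Up to a positive factor the cost becomes $F=Q/4-S/2$. The step is $\delta=-\nabla F(w)/r^2$, where $w=ru$ and $r=\|w\|$, and
$$0\preceq\Sigma\preceq I,\qquad Q\le S^2/2.$$
Taking the component along $u$ gives
$$\|w+\delta\|\ge r+S(u)(1/r-r/2)\ge(1-S(u))r+\sqrt2\,S(u).$$
The iterates therefore never vanish, and the region $r\ge1$ is invariant. The component of $w^t$ in $\ker\Sigma$ is constant.

If $r_t<1$ for all $t$, then $r_{t+1}-r_t\ge S(u^t)/2$, so $S(w^t)\to0$. The orbit converges to its component in $\ker\Sigma$, which is stationary.

Otherwise, $z=r^{-2}\le1$ from some time on. Write $T(w)/r^2=Aw$, where $A=\mu\hat{\mathbb E}|x^{\mathsf H}u|^2xx^{\mathsf H}$. The Cauchy–Schwarz inequality gives $0\preceq A\preceq I/2$. Thus, for $0\le\tau\le1$,
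$$\|w+\tau\delta\|=\|(I-\tau A+\tau z\Sigma)w\|\le(1+\tau z)r.$$
By (2),
$$\langle\nabla^2F(w+\tau\delta)\delta,\delta\rangle\le\big[\tfrac32(1+\tau z)^2r^2-1\big]S(\delta)\le\big[\tfrac32(1+\tau z)^2-z\big]r^2\|\delta\|^2.$$
The integral of the last bracket against $(1-\tau)\,d\tau$ is $3/4+z^2/8\le7/8$. Hence
$$F(w+\delta)\le F(w)-r^2\|\delta\|^2/8,$$
which is (11). The orbit is bounded because $F$ is coercive on the range of $\Sigma$. By Lemma 5 it converges, and its limit is a fixed point. ∎

*Theorem 4(b).* Return to the original scaling and choose $2<\nu_0<\mu\Lambda$. Suppose that $\mu N(w)^4\ge\nu_0$ and that $r=\|w\|$ is large. Apply Lemma 6 with $\eta=\mu/r^2$ and $e=\mu R_2\Sigma w/r^2$. It gives
$$\|\Phi(w)\|\ge\nu_0r/2,\qquad N(\Phi(w))\ge N(w)-O(r^{-2}).$$
The losses in $N$ form a geometric series with sum $O(r_0^{-2})$. Both inequalities therefore persist if $\mu N(w^0)^4>(\nu_0+\mu\Lambda)/2$ and $r_0$ is sufficiently large. ∎

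*Theorem 5.* Testing $Q$ along $s_1$ gives $\Lambda\ge L^2/K$, so $\mu\Lambda\ge C$. Write $q=e_\ell+h$ and $r=\|h\|$. Since $|s_k^{\mathsf H}e_\ell|=R_2=1$, expansion of the gradient gives
$$\nabla F(q)=T(h)+E(h),\qquad E(h)=\hat{\mathbb E}\,s\epsilon,\qquad|\epsilon|\le3|s^{\mathsf H}h|^2+2|s^{\mathsf H}h| .$$
The Cauchy–Schwarz inequality and $\|\Sigma\|\le2$ yield $\|E(h)\|\le5\sqrt{Q(h)}+4r$. Both updates have the form
$$h^+=h-\eta T(h)-\eta E(h),\qquad\eta\ge\frac{\mu}{2+2r^2}.$$

Suppose that $N(h)^4\ge\Lambda/2$ and $r^2\ge C/(\mu\Lambda)$. Then $q\neq0$, because $N(-e_\ell)=1$. Put $\omega=N(h)^4r^2\ge C/2$. The quantity $\nu$ of Lemma 6 satisfies
$$\nu=\eta\omega\ge\mu\Lambda\min(r^2,1)/8\ge C/8 .$$
For $C\ge16$ we therefore have $\|\tilde h\|\ge\nu r/2$, and
$$\frac{\|\eta E(h)\|}{\|\tilde h\|}\le\frac{10}{\sqrt\omega}+\frac8\omega .$$

For a large absolute $C$, the distance $r$ at least doubles at each step while these conditions hold. The relative errors then sum to $O(C^{-1/2})$. By Lemma 6, the total loss in $N$ is $O(C^{-1/2})\Lambda^{1/4}$. The conditions thus persist forever on the nonempty open set
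$$N(h)^4>\frac{3\Lambda}4,\qquad\frac{C}{\mu\Lambda}<\|h\|^2<\frac{2C}{\mu\Lambda}.$$
This set lies within distance $\sqrt{2CK/\mu}/L$ of $e_\ell$. ∎

## REFERENCES

[1] D. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, 1980.

[2] Z. Ding and Y. Li, *Blind Equalization and Identification*. Marcel Dekker, 2000.

[3] C. Feres and Z. Ding, "Wirtinger Flow meets constant modulus algorithm: Revisiting signal recovery for grant-free access," *IEEE Trans. Signal Process.*, 2021.

[4] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] P. Schniter and C. R. Johnson, Jr., "Sufficient conditions for the local convergence of constant modulus algorithms," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[6] C. B. Papadias and D. T. M. Slock, "On the convergence of normalized constant modulus algorithms for blind equalization," in *Proc. Int. Conf. Digital Signal Processing*, 1993.

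[7] P. A. Regalia and M. Mboup, "Undermodeled equalization in noisy multi-user channels," in *Proc. NSIP*, 1999.

[8] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Netw.*, vol. 14, 2003.

[9] T. G. Kolda and J. R. Mayo, "Shifted power method for computing tensor eigenpairs," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[10] X. Chen, K. Balasubramanian, P. Ghosal, and B. Agrawalla, "From stability to chaos: Analyzing gradient descent dynamics in quadratic regression," arXiv:2310.01687.

[11] S. Liang and G. Montúfar, "Gradient descent with large step sizes: Chaos and fractal convergence region," arXiv:2509.25351.

[12] K. Balasubramanian, "Unbiased gradients, moving stability boundaries: Exact mini-batch geometry in linear self-attention," arXiv:2605.21292.

[13] L. Ziyin, B. Li, J. B. Simon, and M. Ueda, "SGD can converge to local maxima," in *Proc. ICLR*, 2022.

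[14] J. Aaronson, *An Introduction to Infinite Ergodic Theory*. AMS, 1997.

[15] K. Umeno and K. Okubo, "Exact Lyapunov exponents of the generalized Boole transformations," arXiv:1510.08569.

[16] Ya. B. Pesin, "Characteristic Lyapunov exponents and smooth ergodic theory," *Russian Math. Surveys*, vol. 32, 1977.

[17] J. C. Alexander, J. A. Yorke, Z. You, and I. Kan, "Riddled basins," *Int. J. Bifurcation Chaos*, vol. 2, 1992.

[18] K. Krzyżewski and W. Szlenk, "On invariant measures for expanding differentiable mappings," *Studia Math.*, vol. 33, 1969.

[19] J. Särelä and R. Vigário, "Overlearning in marginal distribution-based ICA: Analysis and solutions," *J. Mach. Learn. Res.*, vol. 4, 2003.

[20] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

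[22] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[23] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[24] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
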